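# Approximability Analysis of the Heterogeneous Minimum Spanning Forest Problem

Claude

*Autonomous unpublished manuscript*

*Abstract*—The heterogeneous minimum spanning forest problem with two trees is known to be NP-hard under the triangle inequality. Assuming the Unique Games Conjecture, we prove that it is NP-hard to approximate within any constant below 5/3. For fixed $k\ge3$ trees, with each cost function given by a weighted tree on the nodes, we prove hardness below $k-1$ under the same conjecture and give an algorithm with ratio $k-1+1/(2k)$. For metric costs with $k$ part of the input and $n$ non-root nodes, we prove that the best ratio is $(2+o(1))\ln n$, assuming only P≠NP. We also give ratio $2k-2+\ln4+\varepsilon$ for metric costs, which is below 3.39 for two trees and small $\varepsilon$.

## I. INTRODUCTION

The heterogeneous minimum spanning forest problem (HMSF) comes from work of Yadlapalli et al. on routing vehicles with different travel costs [1][2]. In $k$-HMSF the nodes are divided among $k$ disjoint rooted trees, each paid for with its own cost function. Zhang and Sun [3] proved that 2-HMSF is NP-hard even for metric costs, and left its approximability open.

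The closest other work is by Cygan et al. [4], who allow the trees to overlap. They prove APX-hardness for $k=2$, an $O(k)$-approximation, and a $\Theta(\log n)$ threshold for unbounded $k$. Explicit bounds for HMSF follow from related problems. It contains Steiner tree, which is hard below 96/95 [5]. It also contains vertex cover in $k$-partite $k$-uniform hypergraphs, which is hard below $k/2$ under the Unique Games Conjecture (UGC) [6]. Rounding the cut relaxation at threshold $1/k$ gives ratio $2k$. On tree instances (Section II), Lovász's rounding [7][8] gives $k/2$ for overlapping trees, and hence $k$ for disjoint trees.

The main contribution of this paper is to strengthen the theorem of [3] to the following hardness factors, two of which are asymptotically matched by algorithms. All instances are metric, and arbitrarily small $\varepsilon$ terms are omitted.

| Case | Earlier hardness / ratio | New hardness | New ratio |
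|---|---|---|---|
| $k=2$ | $96/95$ / $4$ | $5/3$ (UGC) | $2+\ln4$ |
| fixed $k\ge3$ | $k/2$ (UGC) / $2k$ | $k-1$ (UGC) | $2k-2+\ln4$ |
| fixed $k\ge3$, tree instances | $k/2$ (UGC) / $k$ | $k-1$ (UGC) | $k-1+\frac1{2k}$ |
| $k$ in the input | $\Omega(\log n)$ / $O(\log n)$ | $2\ln n$ | $2\ln n+3$ |

The last two rows show that disjointness costs an asymptotic factor of two, because the trees compete for branching nodes. A proof of the UGC [9] has been announced in the preprint [10]. With that result the entries marked UGC need only P≠NP, but we keep the hypothesis explicit.

Our long code reduction follows Khot and Regev [11] and Kumar et al. [12]. The gadget for two trees uses parallel shortest paths, as do the diamond graphs of Imase and Waxman [13]. The evenly spaced levels in the gadget for $k$ trees come from Aharoni et al. [7].

## II. NOTATION

An instance has roots $r_1,\dots,r_k$, a set $N$ of $n$ other nodes, and non-negative integer cost functions $w_1,\dots,w_k$ on the complete graph. A *spanning forest* consists of node-disjoint trees $T_i\ni r_i$ that together contain $N$. Its cost is $\sum_iw_i(T_i)$, and OPT is the minimum cost. Write $[q]=\{1,\dots,q\}$.

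An instance is *metric* if every $w_i$ satisfies the triangle inequality. In that case *doubling* a tree $T$ and shortcutting gives a tour of cost at most $2w_i(T)$ on any subset of its nodes. It is a *tree instance* if, on $N\cup\{r_i\}$, each $w_i$ is the distance in a weighted tree whose vertex set is $N\cup\{r_i\}$.

We construct instances from weighted *host graphs* $H_i$, each with an origin $o$. Every node has a position in each $H_i$, all roots are at $o$, and $w_i$ is the distance between positions. The result is metric. If each $H_i$ is a tree whose non-leaf vertices are all occupied, the result is a tree instance: delete the unoccupied leaves, and join nodes sharing a position by edges of length zero.

*Charge* each position $p\ne o$ occupied by $T_i$ its distance to the nearest other position occupied by $T_i$. The charges sum to at most $w_i(T_i)$. Indeed, a node of least depth in $T_i$ at position $p$ has its parent at another position.

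A *unique game* is a bipartite graph on $U\cup W$, regular on the side $W$, with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\Lambda$ satisfies $e=(u,v)$, where $u\in U$, if $\pi_e(\Lambda(v))=\Lambda(u)$. By [11], the UGC is equivalent to the following. For every $\zeta>0$ there is $R$ for which it is NP-hard to distinguish these cases:

- some labeling satisfies all edges at a $1-\zeta$ fraction of $W$;
- no labeling satisfies more than a $\zeta$ fraction of the edges.

For $f:\Sigma^R\to[0,1]$, with the uniform measure on a finite set $\Sigma$, let $I_\ell(f)=\mathrm{Inf}_\ell(T_{1-\gamma}f)$ be the influence of coordinate $\ell$ after noise of rate $\gamma$. It is convex in $f$ and at most 1, and $\sum_\ell I_\ell(f)\le1/\gamma$. We use Mossel's theorem in the following form [14, Theorem 1.14 with Lemmas 2.9 and 6.2].

**Fact 1**: Let $\mu$ be a distribution on $\Sigma^k$ with uniform marginals. Suppose that, for every split of the coordinates into two non-empty parts, its support forms a connected bipartite graph. For every $\delta>0$ there are $\gamma,\tau>0$, independent of $R$, with this property. If $g_1,\dots,g_k:\Sigma^R\to[0,1]$ satisfy $\mathbb Eg_i\ge\delta$ and $I_\ell(g_i)\le\tau$ for all $i,\ell$, then $\mathbb E_{\mu^R}\prod_ig_i(x^i)>0$.

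## III. PROOF

We first prove hardness of an auxiliary covering problem, and reduce it to HMSF with two trees and then with $k$ trees. Unbounded $k$ and the algorithm for general metrics come last.

### A. The covering problem

A *template* consists of an integer $q$ and disjoint finite sets $A_1,\dots,A_k$ of *sites*, with union $A$. Each site $a$ has a proper subset $\Omega_a$ of $[q]$, and its *level* is $|\Omega_a|/q$. A *state* $s\in[q]\cup\{*\}$ *activates* $a$ if $s\in\Omega_a$, or if $s=*$ and $\Omega_a\neq\emptyset$.

A tuple $(a_1,\dots,a_k)\in\prod_iA_i$ is *heavy* if its levels sum to at least 1. Sets $B_i\subseteq A_i$ are *blocking* if every heavy tuple has $a_i\in B_i$ for some $i$.

**Lemma 1**: Assume the UGC, and fix a template and $0<\varepsilon<1$. Given a finite set $Z$ and a set $C\subseteq\prod_i(Z\times A_i)$, it is NP-hard to distinguish the following cases.

- YES: Some map $\omega:Z\to[q]\cup\{*\}$ takes the value $*$ at most $\varepsilon|Z|$ times and each other value at most $|Z|/q$ times, and every element of $C$ has a coordinate $(z_i,a_i)$ such that $\omega(z_i)$ activates $a_i$.
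- NO: Whenever sets $B_i(z)\subseteq A_i$ are such that every element of $C$ has a coordinate with $a_i\in B_i(z_i)$, the sets $B_1(z),\dots,B_k(z)$ are blocking for at least $(1-\varepsilon)|Z|$ values of $z$.

**Proof**: Take a unique game with $\zeta\le\varepsilon/2$ to be fixed below. Let $Q=\lceil2/\varepsilon\rceil$ and $\Sigma=[q]\times[Q]$. The symbol $(s,j)$ has state $s$ if $j<Q$, and state $*$ if $j=Q$. Put $Z=W\times\Sigma^R$, and write $(x\circ\pi)_\ell=x_{\pi(\ell)}$.

Consider any $u\in U$, edges $e_i=(u,v_i)$ for $i\in[k]$ (repetitions allowed), a heavy tuple $(a_i)$, and strings $x^1,\dots,x^k\in\Sigma^R$. If for every $\ell$ there is an $i$ such that the state of $x^i_\ell$ activates $a_i$, put into $C$ the element whose $i$-th coordinate is $((v_i,x^i\circ\pi_{e_i}),a_i)$. This takes polynomial time.

(completeness) Let $\Lambda$ satisfy all edges at $W'\subseteq W$, where $|W'|\ge(1-\zeta)|W|$. Let $\omega(v,x)$ be the state of $x_{\Lambda(v)}$ if $v\in W'$, and $*$ otherwise. The frequency of $*$ is at most $\zeta+1/Q\le\varepsilon$, and the other values are equally frequent.

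For an element of $C$ as above, choose $i$ such that the state of $x^i_{\Lambda(u)}$ activates $a_i$. Then $\omega(v_i,x^i\circ\pi_{e_i})$ is that state or $*$, so it also activates $a_i$.

(soundness) For each heavy tuple, choose permutations $\varphi_i$ of $[q]$ such that the sets $\varphi_i^{-1}(\Omega_{a_i})$ cover $[q]$. This is possible because their sizes sum to at least $q$. Define $\mu$ by drawing $s,s_1,\dots,s_k\in[q]$ and $j_1,\dots,j_k\in[Q]$ uniformly and independently. The $i$-th symbol is $(\varphi_i(s),j_i)$ if $j_i<Q$, and $(s_i,Q)$ otherwise.

The marginals are uniform, and in every outcome the state of some symbol activates its site. For any split of the coordinates, the assignment of $(1,Q)$ to all of one part is compatible with every outcome on the other part. The support is therefore connected, and Fact 1 applies. Take $\delta=\varepsilon/(2|A|)$, and take $\gamma,\tau$ small enough for all heavy tuples.

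Given sets $B_i(z)$ as in the NO case, define for $a\in A_i$

$$f_{v,a}(x)=\mathbf 1[a\notin B_i(v,x)],\qquad g_{u,a}(x)=\mathbb E_{e=(u,v)}\,f_{v,a}(x\circ\pi_e).$$

Call $u$ *bad* if $I_\ell(g_{u,a})>\tau$ for some $a,\ell$, and label it with such an $\ell$. By convexity, at least a $\tau/2$ fraction of its edges have $I_{\pi_e^{-1}(\ell)}(f_{v,a})\ge\tau/2$. Each $v$ has at most $2|A|/(\gamma\tau)$ coordinates with influence at least $\tau/2$ on some $f_{v,a}$. Label $v$ with a random one of them, if any exists.

A random edge is then satisfied with probability at least $\Pr[u\text{ bad}]\cdot\gamma\tau^2/(4|A|)$. Choosing $\zeta\le\varepsilon\gamma\tau^2/(8|A|)$ forces $\Pr[u\text{ bad}]\le\varepsilon/2$.

If $u$ is not bad, the sets $B_i^u=\{a\in A_i:\mathbb Eg_{u,a}<\delta\}$ are blocking. Otherwise some heavy tuple avoids them, and Fact 1 gives strings in the support of $\mu^R$ with all $g_{u,a_i}(x^i)>0$. Suitable edges $e_i$ then give an element of $C$ with $a_i\notin B_i(z_i)$ for all $i$, a contradiction.

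Finally, draw an edge $e=(u,v)$ and a string $x$ uniformly, so that $z=(v,x\circ\pi_e)$ is uniform in $Z$. Given $u$, a site of $B_i^u$ is missing from $B_i(z)$ with probability below $\delta$. Hence, except with probability $\varepsilon/2+\delta|A|=\varepsilon$, the sets $B_i(z)$ contain blocking sets and are themselves blocking. □

### B. Two trees

Construct a ring of $3m$ hexagons as follows. Take *joints* $p_0,\dots,p_{3m-1}$ in cyclic order, and connect each consecutive pair by an upper and a lower path of three unit edges. The ring has $15m$ vertices. The *corners* $p_0,p_m,p_{2m}$ divide it into three sides.

A *route* omits one side and follows the other two, using only upper paths or only lower paths. There are six routes. Each is a path of length $6m$ through all three corners.

Let $q=8$, and identify the states $1,\dots,6$ with the routes. Let $A_1$ and $A_2$ be copies of the set of vertices other than $p_0$, and let $\Omega_a$ be the set of routes through $a$. The corners $p_m,p_{2m}$ have level $3/4$, the other joints have level $1/2$, and the remaining sites have level $1/4$.

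Take $(Z,C)$ from Lemma 1. Both host graphs consist of one ring for each $z\in Z$, with all copies of $p_0$ identified as the origin. Let $N=C$. The node $((z_1,a_1),(z_2,a_2))$ is placed in $H_i$ at vertex $a_i$ of ring $z_i$.

**Lemma 2**: In the YES case, $\mathrm{OPT}\le(9+60\varepsilon)m|Z|$. In the NO case, $\mathrm{OPT}\ge(1-\varepsilon)(15m-3)|Z|$.

**Proof**: (completeness) Give each node to a tree in whose host its site is activated. Consider the nodes of one tree in ring $z$.

- If $\omega(z)$ is a route, they lie on that route, as does the root. Joining them in order costs at most $6m$.
- If $\omega(z)\in\{7,8\}$, there are no such nodes.
- If $\omega(z)=*$, doubling a spanning tree of the ring connects them to the root for at most $30m$.

The total is at most $2(\frac68\cdot6m+30\varepsilon m)|Z|$.

(soundness) Replace the edges of $T_i$ by shortest paths in $H_i$. Their union is a connected subgraph with at most $w_i(T_i)$ edges. Its part $K_i(z)$ in ring $z$ is connected and contains the origin. Let $B_i(z)$ be the set of sites in $K_i(z)$. By Lemma 1 it suffices to show that, when these sets are blocking, $K_1(z)$ and $K_2(z)$ have at least $15m-3$ edges in total.

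If one subgraph contains every vertex of the ring, it has at least $15m-1$ edges. Otherwise each misses a site of level at least $1/4$, so both contain all three corners. They cannot both miss a joint, since two joints form a heavy pair. Thus one of them contains all joints.

Say that a subgraph *crosses* a hexagon if it contains its entire upper or lower path. Two uncrossed hexagons separate the joints on the two arcs between them. The subgraph containing all joints therefore crosses at least $3m-1$ hexagons. The other connects the corners, so its uncrossed hexagons lie in a single side, and it crosses at least $2m$. Together they have at least $3(3m-1)+6m=15m-3$ edges. □

The construction takes polynomial time for fixed $m$. The ratio of the two bounds tends to $5/3$ as $m\to\infty$ and $\varepsilon\to0$, which proves Theorem 1.

**Theorem 1**: Assuming the UGC, metric 2-HMSF is NP-hard to approximate within any constant smaller than $5/3$.

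A variant of the gadget in [3] gives hardness below $9/8$ without the UGC. Create a node for each variable and each clause of a 3-CNF formula. Root–variable edges cost 1. A clause–variable edge costs 1 under $w_1$ for a positive occurrence, and under $w_2$ for a negative one. All other costs are 2.

A satisfiable formula gives a forest of cost $n$. Conversely, read the variables in $T_1$ as true. The parent edge of every unsatisfied clause then costs 2. Repeat the clauses until the variables are negligible, and apply Håstad's theorem that satisfiable formulas are NP-hard to distinguish from those that are at most $(7/8+\varepsilon)$-satisfiable [15].

### C. A fixed number of trees

Fix $k\ge3$ and positive integers $h,M$, and put $m=2h$ and $q=kh$. There are permutations $\sigma_1,\dots,\sigma_k$ of $\{0,\dots,m\}$ with $\sum_i\sigma_i(j)=q$ for every $j$. To obtain them, use pairs $(j,m-j)$. If $k$ is odd, also use one triple, equal to $(j,\,j+h,\,2h-2j)$ for $j\le h$ and to $(j,\,j-h-1,\,4h+1-2j)$ for $j>h$.

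For each $j$, partition $[q]$ into sets $\Omega_{ij}$ of sizes $\sigma_i(j)\le m<q$. For each $j$, the set $A_i$ has $M$ *leaf sites* whose subset is $\Omega_{ij}$. It also has one *remote site*, whose subset is empty.

Take $(Z,C)$ from Lemma 1. For each pair $(z,j)$, the host tree $H_i$ has a star whose leaves are the corresponding $M$ sites and whose *hub* is adjacent to $o$. All these edges have length 1. For each $z$, the remote site is joined to $o$ by an edge of length $kmM$.

The nodes are the elements of $C$, placed according to their coordinates, and one *hub node* for each $(z,j)$. This single node sits at hub $(z,j)$ in all $k$ hosts. The result is a tree instance.

**Lemma 3**: In the YES case, $\mathrm{OPT}\le(m+1)(M+1+\varepsilon(2kM+1))|Z|$. In the NO case, $\mathrm{OPT}\ge(1-\varepsilon)M((k-1)m-1)|Z|$.

**Proof**: (completeness) Give each element of $C$ to a tree in whose host its site is activated. No remote site is used. If $\omega(z)\ne*$, then for each $j$ exactly one of the $k$ stars $(z,j)$ is activated. Its tree takes the hub node and pays at most $M+1$. If $\omega(z)=*$, join the hub node to $r_1$ and join each occupied leaf directly to its root. This costs at most $2kM+1$ for each $j$.

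(soundness) Let $B_i(z)$ be the set of sites of copy $z$ occupied by $T_i$, and consider a $z$ for which these sets are blocking. If a remote site is occupied, its charge is at least $kmM$, which suffices.

Otherwise let $t_i/q$ be the highest level of a site missing from $B_i(z)$. Blocking gives $\sum_it_i<q$. The tree $T_i$ occupies all leaves of at least $m-t_i$ stars, so at least $km-q=q$ stars are fully occupied. The leaves of such a star are charged at least $2M$ in total, unless its tree contains the hub node, when they are charged $M$.

Copy $z$ has only $m+1$ hub nodes, and the trees are disjoint. Its total charge is therefore at least $M(2q-m-1)=M((k-1)m-1)$. □

The ratio of these bounds tends to $k-1$ as $h,M\to\infty$ and $\varepsilon\to0$. For the algorithm we modify Lovász's rounding so that the tree with the lowest threshold keeps all its branching nodes.

**Lemma 4**: For fixed $k\ge3$, tree instances have a deterministic polynomial-time approximation with ratio $k-1+1/(2k)$.

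**Proof**: Root the tree defining $w_i$ at $r_i$. For $v\in N$, let $\mathrm{par}_i(v)$ be its parent and $c_i(v)$ the length of its parent edge. Minimize $L=\sum_{i,v}c_i(v)y_i(v)$ subject to

$$y_i(r_i)=1,\qquad 0\le y_i(v)\le y_i(\mathrm{par}_i(v)),\qquad \sum_iy_i(v)\ge1\quad(v\in N).$$

Expanding the edges of an optimal forest into paths gives a feasible solution, so $L\le\mathrm{OPT}$.

For thresholds $\theta_i\ge0$ with sum 1, the sets $K_i=\{v:y_i(v)\ge\theta_i\}$ are rooted subtrees that cover $N$. Let one *preferred* tree take all of its $K_i$. Give each remaining node to a tree whose $K_i$ contains it. The preferred tree pays the length of its $K_i$, and by doubling each other tree pays at most twice the length of its own.

We need random variables $X_1,\dots,X_k$ with sum zero, where $X_1$ is uniform on $[-\frac12,\frac12]$ and the others are uniform on $[-1,1]$. For $k=3$, take $X_2,X_3=-X_1/2\pm\eta$, with $\eta$ independent and uniform on $\{\pm\frac14,\pm\frac34\}$. To increase $k$, replace the last variable $X$ by the two variables $X/2\pm\eta'$, with $\eta'$ independent and uniform on $\{\pm\frac12\}$.

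Put $\xi_1=X_1+\frac12$ and $\xi_j=X_j+2j-2$ for $j\ge2$. These variables are uniform on the consecutive intervals $[0,1],[1,3],[3,5],\dots$, and their sum is always $\beta=k^2-k+\frac12$. Assign the thresholds $\xi_j/\beta$ to the trees by an independent uniform permutation, and prefer the tree that receives $\xi_1/\beta$.

An edge with value $y$ is paid for, in expectation, at most

$$\frac1k\Big(\Pr[\xi_1\le\beta y]+2\sum_{j\ge2}\Pr[\xi_j\le\beta y]\Big)=\frac{\min(\beta y,\,2k-1)}{k}\le\frac{\beta}{k}\,y$$

times. Some outcome therefore costs at most $(\beta/k)L$. Each $K_i$ has at most $n+1$ possible values, so we can try all combinations that cover $N$, with every choice of preferred tree. □

Lemmas 3 and 4 give Theorem 2.

**Theorem 2**: Fix $k\ge3$. Assuming the UGC, $k$-HMSF is NP-hard to approximate within any constant smaller than $k-1$, even on tree instances. Tree instances can be approximated within $k-1+1/(2k)$ in polynomial time.

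### D. An unbounded number of trees

We add hub nodes to the set cover reduction of [4]. Let $S_1,\dots,S_k$ cover a universe $E$ of size $n_0$, and let $t\le n_0$ be a guess of the minimum cover size. The nodes are the pairs in $E\times[M]$ and $t$ hub nodes, so $n=Mn_0+t$.

Each host $H_i$ has one hub, joined by unit edges to $o$ and to leaves $1,\dots,M$. It also has a remote vertex joined to $o$ by an edge of length $2n^2$. All hub nodes sit at the hub. The node $(e,j)$ sits at leaf $j$ if $e\in S_i$, and at the remote vertex otherwise. This is a tree instance.

**Lemma 5**: If a cover of size $t$ exists, then $\mathrm{OPT}\le t(M+1)\le n$. Any forest of cost $F<2n^2$ yields a cover of size at most $F/(2M)+t/2$.

**Proof**: For the first claim, give one hub node to each set of the cover, and give $(e,j)$ to a set of the cover containing $e$.

For the second, no tree occupies its remote vertex. For each $j$, the trees occupying leaf $j$ therefore form a cover, say of size $c_j$. At most $t$ trees contain a hub node, so the charges give $F\ge\sum_j(2c_j-t)$. Take the smallest $c_j$. □

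Suppose an algorithm has ratio $(2-\varepsilon)\ln n$. Take $M=\lceil4/\varepsilon\rceil$ and try every $t$. For the correct $t$ and large $n_0$, we obtain a cover of size at most

$$t\Big(\big(1-\tfrac\varepsilon2\big)\big(1+\tfrac1M\big)\ln((M+1)n_0)+\tfrac12\Big)\le\big(1-\tfrac\varepsilon8\big)t\ln n_0.$$

This implies P=NP, because set cover is NP-hard to approximate within $(1-\delta)\ln n_0$ for every $\delta>0$ [16].

**Lemma 6**: Metric HMSF has a polynomial-time approximation with ratio $2\ln n+3$, even when $k$ is part of the input.

**Proof**: We use the prize-collecting algorithm of Goemans and Williamson [17], with the guarantee recorded in [18]. On a metric $w$ on $Y\cup\{r\}$, with penalty $\lambda$ per node, it returns a tree $K\ni r$ and numbers $d_S\ge0$, for non-empty $S\subseteq Y$, such that:

- the sets crossed by an edge $e$ have total value at most $w(e)$;
- the subsets of any $X\subseteq Y$ have total value at most $\lambda|X|$;
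- $w(K)+2\lambda|Y\setminus K|\le2\sum_Sd_S$.

Let $T\ni r$ be any tree, possibly using nodes outside $Y$. Doubling gives a tour on $(T\cap Y)\cup\{r\}$ that crosses every set meeting $T$ at least twice. Hence $\sum_Sd_S\le w(T)+\lambda|Y\setminus T|$, and so

$$w(K)-2\lambda|K\cap Y|\le2\big(w(T)-\lambda|T\cap Y|\big).\tag{1}$$

Fix an integer $B\ge0$, and let $Y$ be the set of unassigned nodes. Put $\lambda=(B+\frac1{4n})/|Y|$ and run the algorithm on $Y\cup\{r_i\}$ for each $i$. If some output has $w_i(K)<2\lambda|K\cap Y|$, add it to $T_i$ and repeat until $Y$ is empty. Otherwise report failure. Only unassigned nodes and $r_i$ are used, so the trees stay disjoint.

If $B\ge\mathrm{OPT}$, some tree of an optimal forest makes the right side of (1) negative, so the run never fails. Binary search thus finds a successful run with $B\le\mathrm{OPT}$. The ratios $|K\cap Y|/|Y|$ over its rounds sum to at most $1+\frac12+\dots+\frac1n$. Its cost is therefore at most $2(1+\ln n)\mathrm{OPT}+\frac12$. Since costs are integers, the lemma follows. □

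**Theorem 3**: When $k$ is part of the input, metric HMSF with $n$ non-root nodes can be approximated within $2\ln n+3$ in polynomial time. For every $\varepsilon>0$, ratio $(2-\varepsilon)\ln n$ is impossible unless P=NP, even on tree instances.

### E. An algorithm for general metrics

A *share vector* for $i$ is a vector $\alpha\ge0$ on $N$ such that $\alpha(T\cap N)\le w_i(T)$ for every tree $T\ni r_i$ in $N\cup\{r_i\}$.

**Lemma 7**: Fix $\varepsilon>0$. Given $i$ and $Y\subseteq N$ in a metric instance, each of the following can be computed in polynomial time, together with a share vector $\alpha$ supported on $Y$:

(a) a tree with node set $Y\cup\{r_i\}$ and cost $2\alpha(Y)$;

(b) a tree in $N\cup\{r_i\}$ that contains $Y\cup\{r_i\}$ and has cost at most $(\ln4+\varepsilon)\alpha(Y)$.

**Proof**: (a) Take a minimum spanning tree, and let $\alpha(v)$ be half the cost of the parent edge of $v$. This is half of Bird's allocation [19]. For a tree $T\ni r_i$, put $X=T\cap Y$. Replacing the parent edges of $X$ by any spanning tree on $X\cup\{r_i\}$ gives another spanning tree. Minimality and doubling give $2\alpha(X)\le2w_i(T)$.

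(b) Fix a large integer $h$. A *component* is a set of at most $h$ nodes of $Y\cup\{r_i\}$, one of which is its sink. Its cost is that of a cheapest tree in $N\cup\{r_i\}$ containing it. It *leaves* $S\subseteq Y$ if it meets $S$ and its sink is outside $S$.

The directed component relaxation gives components non-negative weights of least total cost, so that every non-empty $S\subseteq Y$ is left by weight at least 1. It is solvable in polynomial time, with an optimal dual solution $(d_S)$ of polynomial support. The deterministic algorithm of Goemans et al. [20] finds a Steiner tree of cost at most $(\ln4+\varepsilon/2)\sum_Sd_S$. To match their convention that terminals are leaves of components, attach each terminal by an edge of length zero.

Put $\rho=1+1/\lfloor\log_2h\rfloor$, and form $\alpha$ by giving $d_S/\rho$ to one node of each $S$. Let $T$ and $X$ be as in (a). By the theorem of Borchers and Du [21], $X\cup\{r_i\}$ is connected by a tree of components of total cost at most $\rho w_i(T)$. Direct these components towards $r_i$. Every $S$ meeting $X$ is left by one of them, so dual feasibility gives $\alpha(X)\le w_i(T)$. For large $h$, the Steiner tree costs at most $(\ln4+\varepsilon)\alpha(Y)$. □

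Let $\varepsilon<1/2$, and let $B\ge0$ be an integer. Define a polytope $P_B$ in non-negative variables $y_i(v)$ and $b_i$ by

$$\sum_iy_i(v)=1\quad(v\in N),\qquad\sum_ib_i\le B,\qquad\alpha\cdot y_i\le b_i,$$

where $\alpha$ ranges over all share vectors for $i$ that Lemma 7 can output. These vectors have polynomial encoding length. If $B\ge\mathrm{OPT}$, an optimal forest gives a point of $P_B$.

Run the ellipsoid method [22] on $P_B$. At a point satisfying the explicit constraints, choose $p$ with $b_p$ largest. Build $T_p$ by Lemma 7(b) for $\{v:y_p(v)\ge1/k\}$. Give each node outside $T_p$ to some $i\ne p$ with $y_i(v)\ge1/k$, and build those trees by Lemma 7(a).

If one of the $k$ share vectors violates its constraint, return that constraint as a separating hyperplane. Otherwise the vector for $i$ has total at most $kb_i$, and we stop with a forest of cost at most

$$2k\sum_ib_i-(2-\ln4-\varepsilon)\,kb_p\le(2k-2+\ln4+\varepsilon)B.$$

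In polynomial time we thus find such a forest or learn that $P_B$ is empty. Binary search on $B$ gives Theorem 4.

**Theorem 4**: For every fixed $\varepsilon>0$, metric $k$-HMSF can be approximated within $2k-2+\ln4+\varepsilon$ in polynomial time. In particular, metric 2-HMSF has ratio 3.39.

## IV. CONCLUSION

This paper strengthens the NP-hardness of metric 2-HMSF to hardness of approximation below 5/3, assuming the UGC. Under the same assumption it locates the threshold for tree instances with fixed $k\ge3$ to within $1/(2k)$. For unbounded $k$ the threshold is $(2+o(1))\ln n$ unless P=NP. For general metrics with fixed $k$ the exact threshold remains open. Under the UGC and P≠NP, it lies between $5/3$ and $2+\ln4$ for two trees.
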